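# Representing ELIZA's Memory Queue at Every Conversation Length

Claude

*Autonomous unpublished manuscript*

## Abstract

What can a Transformer with $\ell$ layers know about ELIZA's memory queue when the conversation may go on indefinitely? Friedman et al. (2024) found that trained models follow the queue by reading their own earlier responses, but their constructions limit the number of turns. We answer the question for fixed-precision softmax Transformers without positional encodings. The information that $\ell$ layers can track at every queue capacity is exactly the *$\ell$-deck* of the queue: the number of occurrences of each subsequence of length at most $\ell$. For a given capacity $S$, we prove that recalling the next memory takes between $\exp(\Omega((\log S)^{1/8}))$ and $O(\sqrt S)$ layers. Polylogarithmic depth is therefore insufficient at any width, although two layers suffice for a stack. We also analyze ELIZA's response cycles. The worst-case depth for a cycle of length $M$ is exactly the number of prime factors of $M$, and a suitable cycle reduces the queue to two layers.

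## 1 Introduction

Friedman et al. (2024) introduced ELIZA (Weizenbaum, 1966) as a setting for studying how Transformers keep track of a dialogue. ELIZA stores certain user inputs in a queue and brings them up later, oldest first. The authors give two constructions for this queue, and their experiments favor the one that inspects the model's earlier outputs. Both constructions fix the maximum number of turns in advance.

In this work, we ask what it costs to remove that limit. A bounded queue over finitely many possible memories has finitely many states, so a single model might handle all conversations. However, a fixed-precision model cannot give every memory its own serial number. It has to recover their order in some other way.

First, we give a construction that recovers the order by counting subsequences (Sec. 3). The first layer counts the memories of each kind in the queue, the second counts ordered pairs, and so on. Next, we show that no other mechanism does better at every capacity (Theorem 5). This identifies the required depth with the threshold in a classical problem, the reconstruction of a word from its subsequences. Our main technical result is a superpolylogarithmic lower bound in terms of the capacity itself (Theorem 6).

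The same framework answers two further questions raised by the original study: whether a model can follow a response cycle that contains repeated responses (Theorem 3), and whether one of its two conventions for null inputs is inherently harder (Proposition 7).

## 2 Background

### 2.1 ELIZA's Long-Term Memory

**Memory queue.** Let $\Sigma$ be a finite set of possible memories, including two distinct memories $x,y$. The state of a queue of capacity $S$ is a word over $\Sigma$ of length at most $S$, initially empty. The turn $+a$ changes $q$ to $qa$, and the turn $-a$ changes $aq$ to $q$. The transcript shows which memory was removed, because ELIZA repeats it in its response.

**Response cycles.** Each template has a list of responses $w_0,\dots,w_{M-1}$. At *phase* $t\in\mathbb Z_M$, ELIZA says $w_t$ and moves to phase $t+1$. We first treat the queue and the cycles separately, and then together.

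### 2.2 Decks

Let $\binom qz$ be the number of occurrences of $z$ as a (not necessarily contiguous) subsequence of $q$. The *$\ell$-deck* of $q$ lists these numbers for $|z|\le\ell$. For example, $xyyx$ and $yxxy$ have the same 2-deck.

Let $\kappa(n)$ be the least $\ell$ for which all words of length at most $n$ have distinct $\ell$-decks. Merging letters shows that $\kappa$ is the same for all alphabets with at least two letters. Dudík and Schulman (2003) and Krasikov and Roditty (1997) proved, respectively, that
$$\exp(\Omega(\sqrt{\log n}))\le\kappa(n)\le O(\sqrt n).$$
See Angal et al. (2026) for a recent account.

## 3 Constructions

We give short arguments in the text and defer longer proofs to the appendices.

**Setup.** We use the fixed-precision Transformers of Yang et al. (2025). These are causal softmax models without positional encodings, in which activations are rounded but the sums inside attention are not. Width and precision are arbitrary, provided that they do not depend on the input length. Theorem 3.1 of that paper states that, given a beginning-of-sequence token, $\ell$ layers recognize exactly the languages of depth-$\ell$ C-RASP programs.

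We use the following form of these programs. Position $i$ has finite-valued features $h_0(i),\dots,h_\ell(i)$, where $h_0(i)$ is its token. The feature $h_{k+1}(i)$ is a function of $h_k(i)$ and the signs of finitely many integer affine forms in the counts
$$N_v(i)=\#\{j<i:h_k(j)=v\}.$$
The output is a function of $h_\ell$ at the last position. Counting $j\le i$ instead makes no difference, since $h_k(i)$ is available.

A *machine* is a finite, strongly connected graph with a start state and partial deterministic transitions $q\mapsto q\gamma$, labeled by tokens. Queues and cycles are examples. A *transcript* is the label sequence of a path from the start.

We say that $\ell$ layers *track* a function $f$ of the state if some depth-$\ell$ program outputs $f(q)$ on every transcript that ends in $q$ and is followed by a query token `?`. If $f$ is partial, we require this only on its domain.

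Our lower bounds also hold when each turn is spelled as a fixed string of tokens. Indeed, by induction on $k$, the tuple of layer-$k$ features within a turn is a layer-$k$ feature of a program that reads one token per turn.

### 3.1 Counting Earlier Outputs

A layer can compute a quantity if the preceding layers know how much each turn changes it. To formalize this, we define equivalence relations $\equiv_k$ on states.

- All states are equivalent under $\equiv_0$.
- A *level-$(k+1)$ potential* is a rational-valued function $F$ on states such that $F(q\gamma)-F(q)=F(q'\gamma)-F(q')$ whenever $q\equiv_kq'$ and $\gamma$ is legal at both.
- We put $q\equiv_{k+1}q'$ if $q\equiv_kq'$ and every level-$(k+1)$ potential agrees on $q$ and $q'$.

Induction on $k$ shows that, when $\gamma$ is legal at both states,
$$q\equiv_kq'\iff q\gamma\equiv_kq'\gamma.\tag{1}$$

**Lemma 1.** *$\ell$ layers track $f$ if and only if $f(q)=f(q')$ for all $q\equiv_\ell q'$ in its domain.*

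The proof (App. A) adapts the distinction between bounded and unbounded counters used by Yang et al. (2026).

For example, a bounded *stack* needs only two layers. Its height is a level-1 potential, so the indicator that cell $i$ holds $a$ is a level-2 potential.

The lemma also shows that the model must read its own outputs. If the dequeue token concealed the memory, the queues $x$ and $y$ would reach the same state by the same token. By (1), no depth would distinguish them.

### 3.2 Memory Queue

**Proposition 2.** *At every capacity, $\ell$ layers track the $\ell$-deck of the queue.*

*Proof.* Suppose the $\equiv_k$-class determines the $k$-deck, and let $|z|=k+1$. The transition $q\to qa$ increases the count of $z$ by $\binom q{z'}$ if $z=z'a$, and otherwise leaves it unchanged. The transition $aq\to q$ decreases it by $\binom q{z'}$ if $z=az'$, and otherwise leaves it unchanged. By (1), each change depends only on the token and the $\equiv_k$-class before it. So the count of $z$ is a level-$(k+1)$ potential. ∎

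### 3.3 Response Cycles

Friedman et al. observe that their output-based cycling mechanism fails if a response occurs twice in the list. Counting handles every list, at a depth governed by the factorization of its length. Let $\nu(M)$ be the number of prime factors of $M$, with multiplicity.

**Theorem 3.** *For every list of length $M\ge2$, $\nu(M)$ layers track the next response. Some list of length $M$ with only two distinct responses requires $\nu(M)$ layers.*

The proof is in App. D.1. Every list of length 1021 can thus be followed with one layer, while some list of length 1024 needs ten.

A cycle can also supply the serial numbers that the queue lacks.

**Proposition 4.** *Suppose the dequeue responses follow a cycle of least period $M\ge\max(S,2)$. Then $\nu(M)+1$ layers track the entire queue. Two layers suffice if the responses in the cycle are distinct.*

*Proof.* If the $\equiv_k$-class of a phase determines the next response, then by (1) it determines all later responses, and hence the phase. So $\nu(M)$ layers compute the phase $t$ by counting only dequeue turns. One layer does so if the responses are distinct. One layer also computes the queue length $m$.

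Assign each new memory to slot $t+m \bmod M$. A dequeue empties slot $t$, and no slot ever holds two memories. Whether a slot holds $a$ is then a difference of two counts, which takes one more layer. ∎

The dataset of Friedman et al. falls in this easy case, since it has capacity four and cycles through four distinct dequeue rules.

## 4 Lower Bounds

### 4.1 What Can $\ell$ Layers Know About the Queue?

**Theorem 5.** *Let $\ell\ge1$, and let $f$ be a function on words of length at most $n$. Then $\ell$ layers track $f$ at every capacity $S\ge n$ if and only if $f(q)$ depends only on the $\ell$-deck of $q$. The model may be chosen separately for each $S$.*

The idea is that a potential can be accumulated from either end of the queue, by enqueuing or by dequeuing. A difference that $k$ layers cannot detect therefore has the same effect on layer $k+1$ wherever it occurs in the queue. In group-theoretic terms, this difference is central, so each layer advances one step in the lower central series of the free group. App. B gives the proof.

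In particular, let $f(q)$ be the oldest memory in $q$. Distinct words with equal decks still have equal decks after their common prefix is removed, and they then begin with different letters. Hence **recalling the oldest of up to $n$ waiting memories takes exactly $\kappa(n)$ layers**, once the capacity is sufficiently large.

### 4.2 How Does Depth Grow with Capacity?

Let $D(S)$ be the least depth that tracks the oldest memory in all states of a queue of capacity $S$. Lower bounds on $\kappa$ do not directly bound $D$, because Theorem 5 uses conversations in which the queue grows far beyond length $n$.

**Theorem 6.** $\exp\big(\Omega((\log S)^{1/8})\big)\le D(S)\le\kappa(S)=O(\sqrt S)$.

The upper bound is Proposition 2. For the lower bound (App. C), we construct two queues that $\ell$ layers confuse, and prove this using only words of length $\exp(O(\log^8\ell))$.

The lower bound persists for any fixed script with response cycles. Let $M$ be a common multiple of the enqueue and dequeue cycle lengths, and perform every operation $M$ times in a row. Each such block has a fixed spelling, so at least $D(\lfloor S/M\rfloor)$ layers are needed.

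### 4.3 Comparing Conventions for Null Inputs

An input that matches no template triggers a dequeue, or a *null response* if the queue is empty. Friedman et al. (App. D.1) consider advancing the null cycle after every such input (*cycle on input*), or only after null responses (*cycle on response*). They hypothesize that the first convention is harder, and observe lower accuracy under it.

**Proposition 7.** *Let the enqueue, dequeue and null cycles have $M_e$, $M_d$ and $M_0$ rules, all distinct, and let $S\ge1$. Consider choosing the rule that answers an unmatched input.*

1. *With cycle on response, one layer suffices.*
2. *With cycle on input, two layers suffice if $M_0$ divides $\operatorname{lcm}(M_e,M_d)$. Otherwise no depth suffices.*

The proof is in App. D.2. Their dataset has $M_0=5$, $M_d=4$ and $M_e\le5$. Unless $M_e=5$, no model in our class follows their default convention at all lengths.

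## 5 Discussion and Related Work

**Depth and length generalization.** Huang et al. (2025) connect C-RASP to length generalization. Yang et al. (2025) prove a depth hierarchy using strings with a prescribed number of blocks. Yang et al. (2026) decide whether a regular language is in C-RASP at some depth, and Lemma 1 is a layer-by-layer version of their approach for strongly connected machines. Altabaa et al. (2026) recognize bounded Dyck languages at counting depth three, which parallels our stack example. To our knowledge, neither the connection between queues and decks nor a growing depth bound for queues has appeared before.

**Algebraic accounts of depth.** Heo et al. (2026) relate layers of real-valued state-space models to the derived series, so that the attainable order of commutators doubles with each layer. For the queue at fixed precision, it increases by one.

**Origins of the techniques.** Mal'cev (1953) and Neumann and Taylor (1963) characterized nilpotency by identities between positive words. Lemma 9 is a bounded-length counterpart of that theory and of Ore's (1931) construction of fractions. Doubling the order of agreement by substitution follows Dudík and Schulman (2003). Lemma 11 obtains the bound of Belov and Konyagin (1996) simultaneously for all partial products, using the passage from cosine sums to products found in Odlyzko (1982). Lemma 12 uses the pigeonhole argument of Bloch and Pólya (1932).

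## 6 Conclusion

We characterized what a fixed-precision Transformer can recover about ELIZA's memory from its own responses. Across capacities, each layer reveals subsequences one symbol longer, and the depth needed for exact recall outgrows every power of $\log S$. Small choices in the script matter: a long dequeue cycle reduces the depth to two, while a different convention for null inputs can make the task impossible.

**Limitations.** The bounds in Theorem 6 do not match, and we do not know whether $D(S)=\kappa(S)$. Our constructions may be very wide. The lower bounds concern exact behavior at all lengths in the stated model. They do not cover growing precision or heads that select the most recent matching token, and C-RASP misses some retrieval behavior of trained models (Altabaa et al., 2026). We make no claims about learning.

## A Proof of Lemma 1

**Sufficiency.** Suppose $h_k(i)$ records the token at $i$ and the $\equiv_k$-class of the state before it. Choose an integer-valued basis of the level-$(k+1)$ potentials. For each basis element $F$, the value of $F$ before position $i$ is its initial value plus the sum of its increments. This is an affine form in the counts $N_v(i)$. Comparing it with the finitely many values of $F$ determines the $\equiv_{k+1}$-class.

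**Necessity.** We prove the following claim by induction on $k$.

*There is a function $g_k$ such that, for every $H$, some transcript $\pi$ ending at the start state has this property. On every continuation of at most $H$ turns, optionally followed by* `?`*, the feature $h_k$ at each position after $\pi$ equals $g_k$ applied to the token and the $\equiv_k$-class of the preceding state.*

The case $k=0$ is immediate. Given $g_k$, each affine form of layer $k+1$ assigns a weight to each transition, namely the coefficient of the feature that $g_k$ predicts there. Call the form *balanced* if every closed walk from the start has total weight zero. By strong connectivity, the weights of a balanced form are the increments of a function on states. This function is a level-$(k+1)$ potential.

Each unbalanced form has nonzero weight on some closed walk from the start. Concatenating suitable powers of these walks gives one closed walk $\sigma$ on which all unbalanced forms have nonzero weight, because finitely many hyperplanes cannot cover $\mathbb N^m$.

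Given $H$, let $R$ be $H$ times the largest absolute weight, and let $J$ be $2R+1$ times the number of forms. Take $\pi$ from the induction hypothesis for the horizon $J|\sigma|+H$. For $0\le j\le J$, each unbalanced form lies in $[-R,R]$ after $\pi\sigma^j$ for at most $2R+1$ values of $j$. So for some $j$, none of them does.

For $H$ turns after this $\pi\sigma^j$, every unbalanced form keeps its sign, and every balanced form equals a potential plus a constant. Thus $h_{k+1}$ is a function of the token and the $\equiv_{k+1}$-class. There are finitely many such functions. One of them therefore works for arbitrarily large $H$, and hence for all $H$. This proves the claim.

Finally, let $q\equiv_\ell q'$. Take $H$ large and continue $\pi$ to $q$ or to $q'$. The two queries receive the same output. ∎

## B Proof of Theorem 5

Unless stated otherwise, $\equiv_k$ refers to a queue of capacity $S$. For $k\ge1$, equivalent words have equal letter counts and hence equal lengths.

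**Lemma 8.** *Suppose all the words below have length at most $S$.*

1. *We have $q\equiv_kq'$ if and only if $\alpha q\beta\equiv_k\alpha q'\beta$. In that case $F(\alpha q\beta)-F(\alpha q'\beta)=F(q)-F(q')$ for every level-$(k+1)$ potential $F$.*
2. *If $p\equiv_kp'$ and $|p|,|p'|\le S/2$, then $pp'\equiv_{k+1}p'p$.*

*Proof.* For part 1, apply (1) and the definition of a potential while enqueuing $\beta$ and while dequeuing $\alpha$. For part 2, both words are $\equiv_k$-equivalent to $p'p'$, and
$$F(pp')-F(p'p')=F(p)-F(p')=F(p'p)-F(p'p').\qquad∎$$

We now pass to the free group on $\Sigma$. Write $|g|$ for reduced length and $[g,h]=ghg^{-1}h^{-1}$. We reserve "word" for elements of $\Sigma^*$.

**Lemma 9.** *Let $\ell,c,N$ be positive integers, let $\Lambda=(2c)^{\lceil\log_2 4N\rceil}$, and let $S\ge2c\Lambda$. Assume:*

**(O)** *For every $L\le\Lambda$, any two words of length at most $L$ are prefixes of two $\equiv_\ell$-equivalent words of length at most $cL$.*

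*Then the free group has subsets $C_0\supseteq C_1\supseteq\cdots$, all containing $1$, such that for $|g|,|h|\le N$:*

- **(a)** *$g\in C_0$. If $g,h\in C_k$, then $g^{-1},gh\in C_k$.*
- **(b)** *If $g\in C_k$, then $hgh^{-1}\in C_k$ and $[g,h]\in C_{k+1}$.*
- **(c)** *If $u,v$ are words of length at most $N$ and $uv^{-1}\in C_\ell$, then $u\equiv_\ell v$.*

*Proof.* Let $g_1\cdots g_m$ be a string of letters and inverse letters. A *trace* of it is a sequence of words $z_0,\dots,z_m$ such that
$$z_{i-1}\equiv_\ell az_i\ \text{ if }g_i=a,\qquad az_{i-1}\equiv_\ell z_i\ \text{ if }g_i=a^{-1}.$$
Its *size* is $\max|z_i|$. We may replace an entry by an $\equiv_\ell$-equivalent word. Within the capacity, we may also append a common suffix to all entries.

*Existence.* A single letter has a trace of size 1. Given two traces of size at most $L$, apply (O) to the end of the first and the beginning of the second. Appending the resulting suffixes lets us join them into a trace of size at most $2cL$. By repeated halving, every string of length at most $4N$ has a trace of size at most $\Lambda$. Call such a trace *short*.

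*Comparison.* Let $z,z'$ be traces of the same string, and let $k\le\ell$. Below, $F$ is any level-$(k+1)$ potential, and assertions about $F$ are made only for $k<\ell$. Such an $F$ is constant on $\equiv_\ell$-classes. Applying Lemma 8 one letter at a time gives
$$z_m\equiv_kz'_m\ \Longrightarrow\ z_0\equiv_kz'_0\ \text{ and }\ F(z_0)-F(z_0')=F(z_m)-F(z_m').\tag{2}$$

If both traces are short, (O) gives suffixes with $z_m\beta\equiv_\ell z'_m\beta'$. Then (2) gives $z_0\beta\equiv_\ell z'_0\beta'$. By Lemma 8, whether $z_0\equiv_kz_m$ is therefore independent of the short trace. When it holds, $F(z_0)-F(z_m)$ is independent of the short trace as well.

The entries on either side of a factor $aa^{-1}$ or $a^{-1}a$ are $\equiv_\ell$-equivalent. Deleting that factor thus gives a trace with equivalent endpoints. So the condition $z_0\equiv_kz_m$ depends only on the group element. Let $C_k$ consist of the elements of length at most $4N$ that satisfy it, and put $C_k=C_\ell$ for $k>\ell$.

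*The three properties.* Reversing and splitting traces gives (a). A short trace of $hgh^{-1}$ contains two traces of $h$, one of them reversed. If $g\in C_k$, their last entries are $\equiv_k$-equivalent, so (2) gives $hgh^{-1}\in C_k$.

For the commutator, we may assume $k<\ell$. Take a short trace of $g\cdot h\cdot g^{-1}\cdot h^{-1}$, with entries $p_0,\dots,p_4$ at the boundaries of these four factors. It contains traces of $g$ from $p_0$ to $p_1$ and from $p_3$ to $p_2$. Hence
$$p_0\equiv_kp_1,\qquad p_3\equiv_kp_2,\qquad F(p_0)-F(p_1)=F(p_3)-F(p_2).$$
It also contains traces of $h$ from $p_4$ to $p_3$ and from $p_1$ to $p_2$. By (2), $p_4\equiv_kp_1$ and $F(p_4)-F(p_1)=F(p_3)-F(p_2)$. So $p_0\equiv_kp_4$ and $F(p_0)=F(p_4)$ for all $F$, which proves (b).

For (c), the suffixes of $u$ in decreasing length, followed by the nonempty suffixes of $v$ in increasing length, form a short trace of $uv^{-1}$. ∎

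**Proof of Theorem 5.** One direction is Proposition 2. For the other, let $u,v$ have equal $\ell$-decks. Let $G_1$ be the free group and $G_{k+1}=[G_k,G_1]$. Magnus's theorem (1937) states that $g\in G_{\ell+1}$ exactly when its expansion under $a\mapsto1+a$ has no terms of degrees $1,\dots,\ell$. A word $q$ expands to $\sum_z\binom qz z$, so $uv^{-1}\in G_{\ell+1}$.

This membership has a finite derivation using products, inverses and commutators. Choose $N$ to exceed $|u|$, $|v|$ and all lengths in that derivation. Put $c=2^\ell$, and take $S$ as in Lemma 9. Applying $(p,p')\mapsto(pp',p'p)$ a total of $\ell$ times proves (O), by Lemma 8. Now (a) and (b) give $uv^{-1}\in C_\ell$, and (c) gives $u\equiv_\ell v$. Lemma 1 finishes the proof. ∎

## C Proof of Theorem 6

We need quasipolynomial bounds on both $c$ and $N$ in Lemma 9. Lemma 10 will control $c$, and Lemmas 11–13 control $N$. By restricting conversations, we may assume $\Sigma=\{x,y\}$.

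### C.1 Substitution

**Lemma 10.** *Suppose $p\equiv_bp'$ at capacity $S$, where $|p|,|p'|\le L$ and $S'L\le S$. Let $\varphi$ substitute $p$ for $x$ and $p'$ for $y$. If $k\ge1$ and $u\equiv_kv$ at capacity $S'$, then $\varphi(u)\equiv_{b+k}\varphi(v)$ at capacity $S$.*

*Proof.* For $k=1$, the words $u,v$ differ by adjacent swaps, so Lemma 8 applies. Assume the statement for $k$. By Lemma 8, if $F$ is a level-$(b+k+1)$ potential at capacity $S$, then $F\circ\varphi$ is a level-$(k+1)$ potential at capacity $S'$. This gives the statement for $k+1$. ∎

### C.2 Small Polynomials

Fix $s\ge1$ and put $n=2^s$. The *norm* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 11.** *There are $e_1,\dots,e_n\in\{1,\dots,n\}$ such that every partial product $P_i(T)=\prod_{j\le i}(1-T^{e_j})$ has norm $\exp(O(s^4))$.*

*Proof.* Let $J=\ln(8n)$ and $m=\lceil CJ^3\rceil$, for a large absolute constant $C$. Choose $\mu_1,\dots,\mu_m$ independently, with $\ln\mu_i$ uniform on $[-J,0]$.

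The function $\operatorname{Si}(\xi)=\int_0^\xi\frac{\sin t}t\,dt$ exceeds $1.4$ for $\xi\ge\pi$, and is at most $\xi$ for $\xi\ge0$. Hence, for $\pi\le\xi\le\pi n$,
$$\mathbb E\sin(\mu_i\xi)=\frac{\operatorname{Si}(\xi)-\operatorname{Si}(\xi/(8n))}J\ge\frac1J.$$
By Hoeffding's inequality, $\psi(\xi)=\sum_i\sin(\mu_i\xi)$ is below $m/(2J)$ with probability at most $e^{-m/(8J^2)}$. The function $\psi$ is $m$-Lipschitz and is nonnegative on $[0,\pi]$. A union bound over a grid of spacing $1/(2J)$ shows that $\psi\ge0$ on $[0,\pi n]$ with probability above $1/2$. With probability above $1/2$, at least two of the $\mu_i$ exceed $1/2$. Fix a choice with both properties.

For $\tau=0,\dots,n$, let $A_\tau$ be the multiset union of the sets $\{1,\dots,\lfloor\tau\mu_i\rfloor\}$. For $0<\theta\le\pi$,
$$2\sin\tfrac\theta2\sum_{a\in A_\tau}\cos a\theta=\sum_i\Big(\sin\big((\lfloor\tau\mu_i\rfloor+\tfrac12)\theta\big)-\sin\tfrac\theta2\Big)\ge\psi(\tau\theta)-m\theta\ge-m\theta.$$
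So $\sum_{a\in A_\tau}\cos a\theta\ge-2m$ for all real $\theta$.

Put $\rho=1-1/(mn)$. We have $|A_\tau|\le mn$, and $|1-z|\le\rho^{-1/2}|1-\rho z|$ for $|z|=1$. Therefore
$$\ln\prod_{a\in A_\tau}|1-e^{\mathrm ia\theta}|\le1-\sum_{j\ge1}\frac{\rho^j}j\sum_{a\in A_\tau}\cos aj\theta\le1+2m\ln(mn)=O(s^4).$$
This bounds each coefficient of $\prod_{a\in A_\tau}(1-T^a)$, whose degree is at most $mn^2$.

Passing from $A_\tau$ to $A_{\tau+1}$ adds at most $m$ factors, each of which at most doubles the norm. Since $|A_n|\ge n$, we can take the first $n$ exponents in order of appearance. ∎

Write $P=P_n$. Given a bound $E$, call an integer polynomial *small* if its norm and its degree in each variable are at most $E$.

**Lemma 12.** *There are integers $d=2^{O(s)}$ and $E=\exp(O(s^4))$, with $E\ge\max(100,d^s)$, and a polynomial $Q$, such that:*

1. *Every $P_i$ is small.*
2. *$Q$ has coefficients in $\{0,\pm1\}$, degree less than $d$, and $Q(0)=1$.*
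3. *$Q(X)$ is an ordered sum of terms $\pm X^iY^kP(Y)$ and $\pm X^iY^kP(XY)$, in which all terms and all partial sums are small.*

*Proof.* Let $\delta=\deg P\le n^2$, and consider the resultant
$$W(X)=\operatorname{Res}_Y\big(P(Y),P(XY)\big)=\pm\prod_{P(\alpha)=0}P(\alpha X),$$
with roots counted by multiplicity. It is an integer polynomial of degree $\Delta=\delta^2$, with leading coefficient $\pm1$ and all roots on the unit circle.

Expand the remainder of $X^i$ modulo $W$ in the Newton basis at these roots. The $j$th coefficient is a sum of $\binom ij$ monomials in the roots, and the $j$th basis polynomial has norm at most $2^j$. So for $i<d$, the remainder has norm at most $(2d)^\Delta$.

The $2^d$ polynomials with coefficients in $\{0,1\}$ and degree less than $d$ thus have at most $(3d)^{\Delta(\Delta+1)}$ remainders. If $d$ is a large constant times $\Delta^3$, two of them have the same remainder. Divide their difference by its lowest term to obtain $Q$. It is a multiple of $W$ in $\mathbb Z[X]$.

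The Sylvester matrix expresses $W$ as a $\mathbb Z[X,Y]$-combination of $P(Y)$ and $P(XY)$, with multipliers of degree at most $\delta^2$ in each variable. Hence $Q(X)$ is a sum of terms of the required form, with repetitions. They lie in a space of polynomials whose degrees and dimension are $2^{O(s)}$.

The number of terms may be very large, so we reorder them. The Steinitz lemma states that vectors of norm at most $B$ that sum to zero in an $m$-dimensional normed space have an ordering whose partial sums have norm at most $mB$ (Grinberg and Sevast'yanov, 1980). Apply it to the terms together with $-Q(X)$. Rotating the order to put $-Q(X)$ last at most doubles the bound. Lemma 11 now gives a suitable $E$. ∎

### C.3 Doubling the Level

**Lemma 13.** *Suppose nested sets $C_k\ni1$ satisfy (a) and (b) with $N=E^{6s+3}$. Then there are words $u,v$ of length $d^s$, beginning with $x$ and $y$ respectively, such that $uv^{-1}\in C_{2^s-1}$.*

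*Proof.* Write $Q=\sum_{i<d}Q_iT^i$. Start with $u_0=x$ and $v_0=y$, and form two words of $d$ blocks each:

- Block $i$ of $u_{j+1}$ is $u_j$ if $Q_i=1$, and $v_j$ otherwise.
- Block $i$ of $v_{j+1}$ is $u_j$ if $Q_i=-1$, and $v_j$ otherwise.

Since $Q_0=1$, the first letters are preserved.

Put $r_j=u_jv_j^{-1}$ and $K_j=E^{3(s-j)}$. Let $R_j(K)$ be the set of products of at most $K$ conjugates $hr_j^{\pm1}h^{-1}$ with $|h|\le K$. We prove the following for $0\le j\le s$, where $a=2^j$:

- **(I)** $r_j\in C_{a-1}$.
- **(II)** For every $b$, if $g,r\in R_j(K_j)$ and $r\in C_b$, then $[g,r]\in C_{a+b}$.

*Lengths.* Elements of $R_j(K_j)$ have length at most $4E^{6s}$. Every element used below is a product of at most 100 elements within that bound, so (a) and (b) apply. Write $g\equiv g'\pmod{C_m}$ for $gg'^{-1}\in C_m$. On the elements used, this relation is an equivalence compatible with multiplication. In particular, a chain of congruences may have any number of steps.

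For $j=0$, both statements follow from (a) and (b). Assume them for some $j<s$, and put $t=v_j$. For a polynomial $f=\sum f_iT^i$, define
$$f*\rho=\prod_i(t^i\rho t^{-i})^{f_i},$$
with factors in increasing order of $i$. Let $Q^+$ and $Q^-$ be the positive and negative parts of $Q$. Since $u_j=r_jt$,
$$r_{j+1}=(Q^+*r_j)(Q^-*r_j)^{-1}.\tag{3}$$

Fix $r\in R_{j+1}(2K_{j+1})\cap C_b$. By (3), $r\in R_j(3EK_{j+1})$. Call an element *tame* if it is a product of at most $20E$ factors $t^ir_j^{\pm1}t^{-i}$ or $t^ir^{\pm1}t^{-i}$ with $0\le i\le2E$. Since $|t|\le E$ and $E\ge100$, tame elements lie in $R_j(K_j)$. Thus (II) gives:

$(*)$ *Every tame element commutes modulo $C_{a+m}$ with every tame element of $C_m$.*

**Step 1: $P$ raises the level by $a$.** Let $\rho\in C_m$ be a product of at most four of the factors above, each with $i\le E$. For small $f$, the factors of $f*\rho$ are tame and lie in $C_m$. By $(*)$, the map $f\mapsto f*\rho$ is additive on small polynomials modulo $C_{a+m}$. It follows that
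$$P_{i+1}*\rho\equiv[P_i*\rho,\ t^{e_{i+1}}]\pmod{C_{a+m}}.$$
By (b) and induction, $P_i*\rho\in C_{m+\min(i,a)}$. Since $n\ge a$,
$$P*\rho\in C_{a+m}.\tag{4}$$

**Step 2: statement (I).** Set $Y=1$ in Lemma 12. Since $P(1)=0$, this writes $Q$ as a sum of terms $\pm T^iP$ with small partial sums. Apply additivity along this sum, and use (4) with $\rho=r_j$ and $m=a-1$. With (3), we obtain
$$r_{j+1}\equiv Q*r_j\equiv1\pmod{C_{2a-1}}.$$

**Step 3: $[r_{j+1},r]\in C_{2a+b}$.** All congruences in this step are modulo $C_{2a+b}$. For $0\le i,k\le E$, put
$$z_{ik}=[t^ir_jt^{-i},\ t^krt^{-k}].$$
These elements are tame. By $(*)$, they lie in $C_{a+b}$ and commute modulo $C_{2a+b}$. So the map $z(f)=\prod z_{ik}^{f_{ik}}$ is additive on small polynomials $f=\sum f_{ik}X^iY^k$.

We use the identities
$$[gg',\rho]=g[g',\rho]g^{-1}\,[g,\rho],\qquad[g,\rho\rho']=[g,\rho]\;\rho[g,\rho']\rho^{-1}.$$
Suppose $g,g',\rho,\rho'$ are tame with at most $E$ factors each, and $\rho,\rho'\in C_b$. Then the commutators on the right are tame and lie in $C_{a+b}$, so $(*)$ removes the conjugations. The commutator is therefore multiplicative in each argument modulo $C_{2a+b}$.

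For the two kinds of terms in Lemma 12, we get
$$z\big(X^iY^kP(XY)\big)\equiv P*z_{ik}\equiv1,$$
$$z\big(X^iY^kP(Y)\big)\equiv\big[t^ir_jt^{-i},\ t^k(P*r)t^{-k}\big]\equiv1.$$
The first line uses (4) with $m=a+b$. The second uses (4) to place $P*r$ in $C_{a+b}$, followed by $(*)$. Adding the terms in the order of Lemma 12 gives $z(Q(X))\equiv1$. By (3) and multiplicativity, $z(Q(X))\equiv[r_{j+1},r]$.

**Step 4: statement (II).** Let $g,r\in R_{j+1}(K_{j+1})$ with $r\in C_b$. For $|h|\le K_{j+1}$, Step 3 applies to $h^{-1}rh$. Hence $hr_{j+1}h^{-1}$ commutes with $r$ modulo $C_{2a+b}$. So does $g$, which is a product of such elements and their inverses.

This completes the induction. Take $u=u_s$ and $v=v_s$. ∎

### C.4 Bounding the Capacity

We construct capacities $S_s$ and words $U_s,V_s$ of length $L_s=\exp(O(s^2))$, beginning with $x$ and $y$, such that
$$U_s\equiv_{2^s-1}V_s\quad\text{at capacity }S_s.$$
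For $s=0$, take $U_0=x$, $V_0=y$ and $S_0=L_0=1$.

For $s\ge1$, set
$$\ell=2^s-1,\qquad c=2L_{s-1}^2,\qquad N=E^{6s+3},\qquad S_s=2c\Lambda S_{s-1},$$
with $E$ from Lemma 12 and $\Lambda$ from Lemma 9.

We verify (O) at capacity $S_s$. Let $|p|,|p'|\le L\le\Lambda$, and start from $pp'\equiv_1p'p$. Substitute this pair into $(U_{s-1},V_{s-1})$, and then substitute the resulting pair into $(U_{s-1},V_{s-1})$ again. Lemma 10 applies both times, because $2LL_{s-1}S_{s-1}\le S_s$. (For $s=1$, the substitutions change nothing.) The final words begin with $p$ and $p'$ and have length at most $cL$. They are equivalent at level $1+2(2^{s-1}-1)=\ell$.

Lemmas 9 and 13 now provide $U_s,V_s$, with $L_s=d^s$. Since $\log(2c)=O(s^2)$ and $\log N=O(s^5)$, we have $\log\Lambda=O(s^7)$. Summing over the stages gives $\log S_s=O(s^8)$.

The oldest memories in $U_s$ and $V_s$ differ, so Lemma 1 gives $D(S_s)\ge2^s$. A model for one capacity also works for smaller capacities, so $D$ is nondecreasing. The theorem follows. ∎

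## D Proofs for Response Cycles

### D.1 Proof of Theorem 3

**Upper bound.** We may assume the list is nonconstant. The *level-$k$ label* of phase $t$ is the pair consisting of $w_t$ and the $\equiv_k$-class of $t$. Let $g_k$ be the greatest common divisor of the multiplicities of these labels. Then $g_0$ is a proper divisor of $M$, and $g_{k+1}$ divides $g_k$.

For a level-$k$ label $\lambda$ of multiplicity $m$, define
$$F(t)=\#\{0\le j<t:j\text{ has label }\lambda\}-tm/M.$$
This function has period $M$ and is a level-$(k+1)$ potential. So $t\equiv_{k+1}t'$ implies $(t-t')m/M\in\mathbb Z$ for every multiplicity $m$, and hence $(t-t')g_k/M\in\mathbb Z$. Each $\equiv_{k+1}$-class therefore has at most $g_k$ elements.

If $g_{k+1}=g_k$, every level-$(k+1)$ label occurs at least $g_k$ times, so it fills its class. The class then determines the response. This happens for some $k\le\nu(g_0)\le\nu(M)-1$.

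**Lower bound.** For a prime $p$, let $\varphi_p(x)=xy^{p-1}$ and $\varphi_p(y)=y^{p-1}x$. We claim that $t\equiv_kt'$ in a list $w$ over $\{x,y\}$ implies $pt\equiv_{k+1}pt'$ in $\varphi_p(w)$.

For $k=0$, the two blocks have equal letter counts. A level-1 potential thus changes by the same amount across every block. The total change around the cycle is zero, so that amount is zero.

Assume the claim for $k$, and let $F$ be a level-$(k+2)$ potential for $\varphi_p(w)$. If $t\equiv_kt'$ and $w_t=w_{t'}$, the same block is read from the $\equiv_{k+1}$-equivalent phases $pt$ and $pt'$. By (1), $F$ changes equally across the two. So $t\mapsto F(pt)$ is a level-$(k+1)$ potential for $w$, which proves the claim for $k+1$.

Write $M=p_1\cdots p_\nu$ as a product of primes. The list $\varphi_{p_1}(x)$ has two $\equiv_0$-equivalent phases with different responses. Each block $\varphi_p(a)$ begins with $a$. Applying the other $\nu-1$ substitutions therefore gives two $\equiv_{\nu-1}$-equivalent phases with different responses. ∎

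### D.2 Proof of Proposition 7

The contents of the memories do not affect the choice of rule. We take as states the reachable combinations of queue length and three phases, and let each token name the rule used. The machine is strongly connected: we can empty the queue, reset the first two phases with enqueue–dequeue pairs, and reset the third with null responses.

The queue length is a level-1 potential. Because the rules are distinct, so is the indicator of each enqueue or dequeue phase. With cycle on response, the same holds for the null phase. This proves part 1.

For cycle on input, put $M=\operatorname{lcm}(M_e,M_d)$. The number of dequeues equals the number of enqueues minus the queue length. The $\equiv_1$-class therefore determines it modulo $M$.

Suppose $M_0$ divides $M$. Let $Z$ be the null phase minus the number of dequeues, modulo $M_0$. This is a function of the state. It changes only at null responses, where it increases by one, and its value there is determined by the token and the $\equiv_1$-class. Its indicators are thus level-2 potentials, and two layers determine all three phases.

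Suppose instead that $M_0$ does not divide $M$. Let $q_z$ be the state with an empty queue, null phase $z$, and both other phases zero. A sequence of $M$ enqueue–dequeue pairs has the same transcript from every $q_z$, and leads to $q_{z+M}$.

We show by induction that $q_z\equiv_kq_{z+M}$ for all $z$ and $k$. Given this for $k$, (1) shows that a level-$(k+1)$ potential has equal increments along $q_z,q_{z+M},q_{z+2M},\dots$. This sequence is periodic, so the increments are zero, which gives the statement for $k+1$. The states $q_z$ and $q_{z+M}$ require different null responses, so by Lemma 1 no depth suffices. ∎
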